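# Adaptive Optimal Robust Control under Bounded ℓ₁ Norms: A Quasi-Polynomial Algorithm and a Nearly Matching Lower Bound for Switching Linear Controllers

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study adaptive robust tracking for a discrete-time single-input single-output plant of order $n$. The nominal model is unknown and may be unstable and nonminimum-phase. The bias and norm of the disturbance and the gains of the coprime factor perturbations are unknown within known bounds. The benchmark is the best asymptotic error bound of a linear controller designed with all parameters known. The $\ell_1$ norms of the model and of the benchmark closed loop, and the inverse stability margin, are bounded by a fixed constant. For every fixed accuracy, we construct an adaptive controller that attains the benchmark using $n^{O(\log n)}$ switchings and linear programs. Conversely, at a sufficiently fine fixed accuracy, every deterministic controller that switches among linear time-invariant laws needs $n^{\Omega(\log n/\log\log n)}$ switchings in the worst case. If the tolerance exceeds the perturbation gains by a sufficiently large constant factor, regulation without bias needs only $O(\log n)$ switchings and polynomial computation, and its transients are polynomial in $n$.

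*Keywords:* adaptive control, robust control, optimal control, bounded disturbance, set-membership approach, complexity

## 1. INTRODUCTION

The subject of this paper is the complexity of adaptive control that performs asymptotically as well as the best robust linear controller designed with known parameters. We work in the $\ell_1$ theory of robust control [2], where disturbances are bounded and unmodeled dynamics have bounded peak gain.

Our starting point is Sokolov's paper [1]. There the nominal model is known and minimum-phase. A bias and three norms are estimated by minimizing the control criterion over the values consistent with the measurements. Set-membership estimation also yields suboptimal adaptive controllers for unknown nominal models [3, 4]. However, as pointed out in [1], the approach is computationally intractable in general, the exceptions being linear and linear-fractional criteria [5].

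The number of updates is a second difficulty. The packing argument of [1], applied to a model of order $n$, bounds it only by an exponential in $n$. Enumeration of controllers [6] is also exponential, as is the length of the experiments needed for worst-case $\ell_1$ identification [7, 8].

The efficient algorithms known to us need more structure. Convex body chasing [9] bounds the number of mistakes when a robust controller is available for every point of a convex parameter set. But the stabilizable models do not form a convex set. For fully actuated systems with a measured $n$-dimensional state, the algorithm of [10] tolerates an $\ell_2$ perturbation gain of order $n^{-1/2}$. Its authors ask whether efficient and optimally robust algorithms exist for underactuated systems. The exact minimax transient has recently been found for a scalar plant [11]. We know of no subexponential bound for attaining the known-parameter optimum on general plants.

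Fix a bound $M$ on the $\ell_1$ norms of the model and of the benchmark closed loop and on the inverse stability margin. Fix also an accuracy $\varepsilon$. We prove three results.

1. The problem of [1] can be solved with accuracy $\varepsilon$ for an unknown, possibly nonminimum-phase model, using $n^{O(\log n)}$ switchings and linear programs (Theorem 1). The perturbations need not be small relative to the known-parameter stability margin.
2. Every deterministic controller that switches among linear time-invariant laws needs $n^{\Omega(\log n/\log\log n)}$ switchings when the perturbation gain is small and $\varepsilon$ is a quarter of it (Theorem 2). This holds regardless of computing power.
3. If $\varepsilon$ is at least $10^5M^7$ times the sum of the gains, then regulation without bias needs only $O(\log n)$ switchings, with polynomial computation and transients (Theorem 3).

**Notation.** The symbol $\lambda$ denotes the backward shift and the variable of power series. For a vector, $|z|$ is the maximum norm. For a signal, $\|z\|_{ss}=\limsup_{t\to\infty}|z_t|$. For a scalar series, $\|f\|=\sum_k|f_k|$. For a matrix of series, $\|\cdot\|$ is the largest row sum of these norms. We put $\|f\|_\rho=\|f(\rho\lambda)\|$. The sum of the absolute values of all coefficients of an array is $\|\cdot\|_1$. The letter $C$ denotes constants bounded by a polynomial in $M/\varepsilon$.

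## 2. THE PLANT MODEL AND A PRIORI INFORMATION

The plant is
$$a(\lambda)y_t=b(\lambda)u_t+v_t,\qquad t=1,2,\dots,\tag{1}$$
with $y_t=u_t=0$ for $t\le0$. The polynomials $a,b$ have degree at most $n$, with $a(0)=1$ and $b(0)=0$. As in [1], the total disturbance is any sequence satisfying
$$|v_t-c|\le\delta^w+\delta^yp_t^y+\delta^up_t^u,\qquad p_t^y=\max_{t-\mu\le k<t}|y_k|,\quad p_t^u=\max_{t-\mu\le k<t}|u_k|.\tag{2}$$
Put $z_t=(y_t,u_t)^{\mathrm T}$ and $\Theta=(a,-b)$, so that (1) reads $\Theta z=v$. Let $\theta\in\mathbb R^{2n}$ be the vector of nonconstant coefficients of $a$ and $b$.

**A1.** The vector $\theta$ is unknown. The numbers $\mu\ge n\ge2$ and $M\ge1$ are known, and $\|a\|+\|b\|\le M$.

**A2.** The vector $\delta=(\delta^w,\delta^y,\delta^u)\in[0,1]^3$ and the bias $c\in[-1,1]$ are unknown.

**A3.** The reference signal satisfies $|r_t|\le R\le1$ with known $R$, and $r_{t+1}$ is available at time $t$.

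The unit bounds on $\delta^w$, $c$ and $R$ fix the scale of the signals. A perturbation with memory shorter than $n$ also satisfies (2).

## 3. THE PERFORMANCE UNDER KNOWN PARAMETERS. PROBLEM STATEMENT

A *design* is a triple $x=(\Phi,\Psi,z^\circ)$. Here $\Phi=(\Phi_y,\Phi_u)^{\mathrm T}$ and $\Psi=(\Psi_y,\Psi_u)^{\mathrm T}$ are columns of $\ell_1$ series, and $z^\circ=(y^\circ,u^\circ)^{\mathrm T}\in\mathbb R^2$. They are the intended responses to the disturbance, the reference and the bias. Started at time $t_0$, the design defines the control law
$$\Phi_y(\lambda)\tilde u_t=\Phi_u(\lambda)\tilde y_t,\tag{3}$$
where $\tilde z_t=z_t-z^\circ-\Psi(\lambda)r_{t+1}$ for $t\ge t_0$, and $\tilde z_t=0$ for $t<t_0$. Define
$$\operatorname{Res}(\theta,c;x)=\big(1-\Theta\Phi,\ \Theta\Psi,\ \Theta(1)z^\circ-c\big),$$
$$N(x)=\big(\|\Phi_y\|,\ \|\Phi_u\|,\ R\|\Psi_y\|+|y^\circ|,\ R\|\Psi_u\|+|u^\circ|,\ R\|\Psi_y-\lambda\|+|y^\circ|\big),$$
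$$F_\eta(\delta,N)=N_1\,\frac{\delta^w+\eta+\delta^yN_3+\delta^uN_4}{1-\eta-\delta^yN_1-\delta^uN_2}+N_5 .$$
The next lemma is the usual small-gain estimate, with a residual allowed as in system level synthesis [12].

**Lemma 1.** *Let $\|\operatorname{Res}(\hat\theta,\hat c;x)\|_1\le\eta$ for some model $(\hat\theta,\hat c)$. Let $d=(d^w,d^y,d^u)\ge0$ satisfy $g:=\eta+d^yN_1(x)+d^uN_2(x)<1$. Suppose that (3) is applied from time $t_0$ and that*
$$|\hat\Theta(\lambda)z_t-\hat c|\le d^w+d^yp_t^y+d^up_t^u\quad\text{for all }t>t_0.\tag{4}$$
*Then $z$ is bounded and $\|y-r\|_{ss}\le F_\eta(d,N(x))$.*

**Proof.** Since $|1-\Phi_y(0)|\le\eta<1$, the law (3) determines $u_t$ causally. Moreover $\tilde z=\Phi\xi$ with $\xi=\tilde y/\Phi_y$. We have $\xi=(1-\hat\Theta\Phi)\xi+\hat\Theta\tilde z$. By (4), for all large $t$,
$$|\xi_t|\le g\max_{k\le t}|\xi_k|+d^w+\eta+d^yN_3+d^uN_4 .$$
Hence $\xi$ is bounded. The same estimate for upper limits gives $(1-g)\|\xi\|_{ss}\le d^w+\eta+d^yN_3+d^uN_4$. Finally, $\|y-r\|_{ss}\le N_1\|\xi\|_{ss}+N_5$. ∎

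The closed-loop maps of any stabilizing linear time-invariant controller, with stable feedforward and a constant offset, form a design with zero residual. Then $F_0$ is its guaranteed error. For $R=c=0$ and $\Phi=(1,(a-1)/b)^{\mathrm T}$, $z^\circ=0$, this is the criterion (9) of [1].

Call a design *admissible* if
$$\operatorname{Res}(\theta,c;x)=0,\qquad\|x\|_1\le M,\qquad\delta^y\|\Phi_y\|+\delta^u\|\Phi_u\|\le1-1/M .$$

**A4.** The plant has an admissible design.

The benchmark is
$$J=\inf\{F_0(\delta,N(x)):\ x\text{ is admissible}\}.$$
Every design with zero residual that satisfies the small-gain condition $\delta^y\|\Phi_y\|+\delta^u\|\Phi_u\|<1$ is admissible for large $M$.

**Problem statement.** Given $\varepsilon\in(0,1]$, find a causal controller such that, under A1–A4 and (2), the signals are bounded and
$$\|y-r\|_{ss}\le J+\varepsilon.\tag{5}$$

A *phase* is a time interval on which one control law is used. A *switching* is a change of phase.

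## 4. OPTIMAL TRACKING WITH QUASI-POLYNOMIAL COMPLEXITY

### 4.1. Finite Designs and the Estimator

**Lemma 2.** *Let $x$ be admissible, $\eta>0$ and $L=\lceil2M^2n/\eta\rceil$. Multiply the $k$th coefficients of $\Phi$ and $\Psi$ by $\chi_k=\max(1-k/L,0)$. The resulting design $x^L$ satisfies $\|x^L\|_1\le M$, $\|\operatorname{Res}(\theta,c;x^L)\|_1\le\eta/2$, and $N(x^L)\le N(x)+\eta/2$ componentwise.*

**Proof.** We have
$$(\Theta\Phi^L)_k-\chi_k(\Theta\Phi)_k=\sum_{j\le n}\Theta_j\Phi_{k-j}(\chi_{k-j}-\chi_k),$$
and likewise for $\Psi$. Since $|\chi_{k-j}-\chi_k|\le n/L$ and $\chi_0=1$, the residual is at most $M^2n/L$. The norms of $\Phi_y,\Phi_u,\Psi_y,\Psi_u$ do not increase, and $\|\Psi_y-\lambda\|$ increases by at most $1/L$. ∎

We use the multiplicative estimator that goes back to Littlestone [13]. Let the target $\theta^*\in\mathbb R^m$ satisfy $\|\theta^*\|_1\le B$, and fix a margin $0<\gamma\le B$. The estimator keeps a probability distribution $\pi$ on the $2m$ vectors $f=\pm e_i$, initially uniform. Its estimate is $\hat\theta=B\sum\pi_ff$.

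An *update* by a vector $g$ with $|g|\le1$ multiplies $\pi_f$ by $1-s\langle g,f\rangle$, where $s=\gamma/(2B)$, and normalizes. The update is *correct* if $\langle g,\hat\theta-\theta^*\rangle\ge\gamma$.

**Lemma 3.** *The first $D=\lfloor4B^2\gamma^{-2}\ln(2m)\rfloor+1$ updates cannot all be correct.*

**Proof.** Write $\theta^*=B\sum\pi_f^*f$ with a distribution $\pi^*$. The relative entropy $\sum\pi_f^*\ln(\pi_f^*/\pi_f)$ is nonnegative and initially at most $\ln(2m)$. We have $-t-t^2\le\ln(1-t)\le-t$ for $|t|\le1/2$. Hence a correct update decreases the relative entropy by at least $s\gamma/B-s^2=\gamma^2/(4B^2)$. ∎

### 4.2. The Adaptive Controller

An estimate may agree with all the data and yet admit no good design. In that case linear programming duality provides $O(L)$ updates, one of which is correct, and the controller tries them all. By Lemma 3 the search has logarithmic depth. Guessing the mistakes of an online learner is a device from [14], and similar quasi-polynomial bounds arise for bimatrix games [15].

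Let $\eta=1/\lceil C_0M^5/\varepsilon\rceil$, where $C_0$ is a large absolute constant. Take $L$ from Lemma 2, and take $D$ from Lemma 3 with $m=2n$, $B=M$ and $\gamma=\eta/M$.

A *profile* is a point $(\hat\delta,\hat c,\hat N)$ of $[0,1]^3\times[-1,1]\times[0,M+2]^5$, with coordinates in $\eta\mathbb Z$, that meets two conditions. First, $\hat\delta^y\hat N_1+\hat\delta^u\hat N_2\le1-1/(2M)$. Second, the polytope
$$\mathcal X=\{x:\ \deg\Phi,\deg\Psi\le L,\ \|x\|_1\le M,\ N(x)\le\hat N\}$$
is nonempty.

The controller takes the profiles in increasing order of $F_0(\hat\delta,\hat N)$. For each profile it traverses, depth first, a tree of estimator states. The root is the uniform distribution, and nodes of depth $D$ have no children. At any other node it solves the linear program
$$\min_{x\in\mathcal X}\|\operatorname{Res}(\hat\theta,\hat c;x)\|_1.\tag{6}$$

**(a) The minimum is at most $2\eta$.** Apply (3) with a minimizer for as long as (4) holds with $d=\hat\delta+(\eta,\eta,\eta)$. If (4) fails at time $t$, the phase ends before $u_t$ is chosen. The node then receives one child, obtained by the update
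$$g=\operatorname{sgn}\big(\hat\Theta(\lambda)z_t-\hat c\big)\,\frac{(y_{t-1},\dots,y_{t-n},-u_{t-1},\dots,-u_{t-n})}{p_t^y+p_t^u}.$$
We put $g=0$ if the denominator vanishes.

**(b) The minimum exceeds $2\eta$.** The dual program gives a vector $w$ with $|w|\le1$ such that
$$\langle w,\operatorname{Res}(\hat\theta,\hat c;x)\rangle>2\eta\quad\text{for all }x\in\mathcal X.\tag{7}$$
Let $x_i$ be the $4L+6$ coordinates of $x$. Define vectors $g_i$ by the bilinear identity
$$\langle w,\operatorname{Res}(\theta',\hat c;x)-\operatorname{Res}(\theta'',\hat c;x)\rangle=\sum_ix_i\langle g_i,\theta'-\theta''\rangle.\tag{8}$$
Each entry of $g_i$ is zero or, up to sign, an entry of $w$, so $|g_i|\le1$. The children of the node are obtained by the updates $\pm g_i$. No experiment is made.

When a tree is exhausted, the controller passes to the next profile.

**Theorem 1.** *Under A1–A4 and (2), this controller keeps the signals bounded and ensures (5). It makes at most $n^{C\log n}$ switchings and solves at most $n^{C\log n}$ linear programs, each with at most $Cn$ variables and constraints. The other work, per program and per time step, is polynomial in $n$, $\mu$ and $M/\varepsilon$.*

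**Proof.** Choose an admissible $x$ with $F_0(\delta,N(x))\le J+\eta$. Round $\delta$ and $N(x^L)$ up to the grid, and round $c$ to the nearest grid point. For large $C_0$ this gives a profile, which we call *true*. For this profile,
$$x^L\in\mathcal X,\qquad\|\operatorname{Res}(\theta,\hat c;x^L)\|_1\le\eta.\tag{9}$$

We claim that, in the tree of the true profile, every node that receives children receives one by a correct update, the target being $\theta$.

In case (a), inequality (2) gives
$$|\Theta(\lambda)z_t-\hat c|\le\hat\delta^w+\eta+\hat\delta^yp_t^y+\hat\delta^up_t^u.$$
Comparing this with the failed inequality (4), we get $p_t^y+p_t^u>0$ and $\langle g,\hat\theta-\theta\rangle>\eta\ge\gamma$.

In case (b), relations (7)–(9) give $\sum_ix_i^L\langle g_i,\hat\theta-\theta\rangle>\eta$. Since $\|x^L\|_1\le M$, some $i$ satisfies $|\langle g_i,\hat\theta-\theta\rangle|\ge\gamma$. This proves the claim.

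If this tree were exhausted, it would contain a path of $D$ correct updates from the root, contrary to Lemma 3. All the trees are finite. Hence the controller remains forever at a node of type (a), in the true profile or an earlier one.

Let $(\hat\delta,\hat c,\hat N)$ be that profile. In the range considered, the arguments of $F$ are $O(M)$ and its denominator is at least $1/(4M)$. Its partial derivatives are therefore $O(M^5)$. Lemma 1 and the order of the profiles give
$$\|y-r\|_{ss}\le F_{2\eta}(d,\hat N)\le F_0(\hat\delta,\hat N)+O(M^5\eta)\le J+O(M^5\eta)\le J+\varepsilon .$$

There are at most $C$ profiles. Each tree has at most $(8L+12)^{D+1}$ nodes, where $L\le Cn$ and $D\le C\log n$. This gives the complexity bounds. ∎

**Remark 1.** Lemma 1 permits any starting time and state. The input may therefore be held at zero while the search is spread over many time steps. Theorem 1 makes no claim about the size of the transient.

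## 5. A LOWER BOUND ON THE NUMBER OF SWITCHINGS

In this section $r=0$ and $c=0$.

**Definition 1.** A deterministic causal controller is *switching linear* if, on each phase starting at a time $t_0$,
$$u_t=\sum_{k=0}^{t-t_0}K_ky_{t-k}+f_t .$$
The real sequences $K$ and $f$ are chosen at time $t_0$ as arbitrary functions of the available data. The only restriction is that $f_t$ has a finite limit whenever $\|K\|<\infty$. The rule for ending a phase is arbitrary.

This covers linear controllers of any order in minimal realization, started from any state, with constant offsets and with probing signals of any finite length. For $r=0$ it includes the controllers of [1] and of Section 4.

### 5.1. A Set with Many Tilings

Let $d$ be a large integer, let $q\in[d^4,2d^4]$ be a prime, and let $G=\mathbb F_q^d\times\mathbb F_q^d\times\mathbb F_q$. For each of the $q^{d(d-1)/2}$ skew-symmetric $d\times d$ matrices $S$ over $\mathbb F_q$, put
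$$\Omega=\{(\xi,\zeta,\xi\cdot\zeta)\},\qquad A_S=\{(\xi,S\xi+\xi,\xi\cdot\xi)\},\qquad B_S=\{(\xi,S\xi-\xi,-\xi\cdot\xi)\},$$
where $\xi,\zeta$ range over $\mathbb F_q^d$. Skew symmetry gives
$$(\xi+\xi')\cdot\big(S(\xi+\xi')+\xi-\xi'\big)=\xi\cdot\xi-\xi'\cdot\xi' .$$
Thus $A_S+B_S\subset\Omega$. A sum determines $\xi+\xi'$ and $\xi-\xi'$, so addition is a bijection $A_S\times B_S\to\Omega$.

Each $A_S$ therefore tiles $\Omega$. The next lemma says that one distribution of translations can serve only a few of the tiles.

**Lemma 4.** *Let $d$ be sufficiently large. For every nonnegative measure $\nu$ on $G$ of mass at most $1$, there is $\Omega'\subset\Omega$ with $|\Omega'|\ge0.99|\Omega|$ such that*
$$q^{-d}\sum_{\alpha\in A_S}\nu(\Omega'-\alpha)\le0.03\tag{10}$$
*for all but at most $q^{2d}$ matrices $S$.*

**Proof.** Let $Q=\{(\xi,\zeta):\xi\cdot\zeta=0\}$, so that $|Q|\le2q^{2d-1}$. Put $\alpha(\xi,\zeta)=(\xi,\xi+\zeta,\xi\cdot\xi)$. Then $A_S$ is the image under $\alpha$ of the graph of $S$, and this graph lies in $Q$.

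For $(\xi,\zeta)\in Q$ and $k=(k_1,k_2,k_3)\in G$, the condition $\alpha(\xi,\zeta)+k\in\Omega$ reads
$$\xi\cdot(k_1+k_2)+\zeta\cdot k_1=k_3-k_1\cdot k_2 .$$
If $k_1=k_2=0$, it holds only for $k=0$. Otherwise it defines an affine hyperplane $H_k\subset\mathbb F_q^{2d}$. Each hyperplane arises from at most $q-1$ elements $k$.

Let $l=\lfloor\log_2q^{d-1}\rfloor$. Partition the elements $k$ with $(k_1,k_2)\ne0$ into classes $G_0,\dots,G_l$. For $j<l$, the class $G_j$ is given by $2^{-j-1}<\nu(k)\le2^{-j}$, so $|G_j|\le2^{j+1}$. The class $G_l$ contains the rest. Put
$$h_j=\sum_{k\in G_j}\nu(k)\,(\mathbf 1_{H_k}-1/q).$$
Indicators of distinct hyperplanes have nonpositive covariance on $\mathbb F_q^{2d}$, and each has variance at most $1/q$. By the Cauchy–Schwarz inequality, the mean of $h_j^2$ over $\mathbb F_q^{2d}$ is at most $\sum_{k\in G_j}\nu(k)^2\le2^{-j}$.

We pass to $Q$ by a standard argument of finite field restriction theory [16]. Let $\psi$ be a nontrivial additive character of $\mathbb F_q$, and write $\mathbf 1_Q=q^{-1}\sum_{t\in\mathbb F_q}\psi(t\,\xi\cdot\zeta)$. For $t\ne0$, the sum of $\psi(t\,\xi\cdot\zeta)$ against any character of $\mathbb F_q^{2d}$ has modulus $q^d$. The absolute values of the Fourier coefficients of $h_j$ sum to at most $1$, and the same is then true of $h_j^2$. Therefore
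$$\sum_Qh_j^2\le2^{-j}q^{2d-1}+q^d\le2^{1-j}q^{2d-1}.$$
Let $X_j$ be the subset of $Q$ on which $h_j>0.01/(l+1)$. Then
$$|X_j|\le10^4(l+1)^2\,2^{1-j}q^{2d-1}.$$

Obtain $\Omega'$ from $\Omega$ by deleting $\alpha(Q)$ and the sets $\alpha(X_j)+G_j$ for $j<l$. This deletes $O(l^3q^{2d-1})$ points. Since $l^3/q\to0$, that is at most $0.01|\Omega|$ for large $d$.

Consider a point of $Q\setminus X_l$ with image $\alpha$. The element $k=0$ contributes nothing to $\nu(\Omega'-\alpha)$. Neither does a class $G_j$ for which the point lies in $X_j$. Every other class contributes at most $\nu(G_j)/q+0.01/(l+1)$. Hence $\nu(\Omega'-\alpha)\le0.02$.

Thus (10) can fail only if $(\xi,S\xi)\in X_l$ for more than $0.01q^d$ vectors $\xi$. From these vectors one can form at least $(0.01q^d-q^{d-1})^d\ge q^{d(d-1)}$ ordered bases. Each basis gives a $d$-tuple of points of $X_l$ that determines $S$. For large $d$ we have $|X_l|\le4\cdot10^4(l+1)^2q^d\le q^{d+1}$. So there are at most $q^{d(d+1)-d(d-1)}=q^{2d}$ such matrices. ∎

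### 5.2. The Plants and the Lower Bound

Identify $G$ with $\mathbb F_q^m$, where $m=2d+1$. Lift $A_S$ to its set of representatives $\bar A_S\subset[0,q)^m$. Lift $B_S$, $\Omega$ and $\Omega'$ to the sets $\bar B_S$, $\bar\Omega$ and $\bar\Omega'$ of all integer points of $[0,q^2)^m$ with those residues.

The sums of a point of $\bar A_S$ and a point of $\bar B_S$ are distinct, and there are $|\bar\Omega|$ of them. They include every point of $\bar\Omega$ whose coordinates are all at least $q$. Such points form a fraction at least $1-m/q$ of $\bar\Omega$.

The additive map $\iota(j)=\sum_{i=0}^{m-1}j_i(2q^2)^i$ is injective on the integer points of $(-q,q^2+q)^m$. For a set $X$, put $U_X(\lambda)=|X|^{-1}\sum_{j\in X}\lambda^{2\iota(j)}$. With $n_0=2(2q^2)^m$, define
$$\omega=\frac{\lambda(1-\lambda)}2U_{\bar\Omega},\qquad\beta_S=\frac{\lambda(1-\lambda)}2U_{\bar A_S},\qquad\varphi_S=U_{\bar B_S},\qquad W=\frac1{qn_0}\sum_{k=n_0+1}^{(q+1)n_0}\lambda^k .$$
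All four polynomials have norm $1$, and the first three have degree at most $n_0$. Moreover,
$$\|\beta_S\varphi_S-\omega\|\le2m/q,\qquad\|W\varphi_S-W\|\le2/q.\tag{11}$$
For $0<s\le10^{-3}$, consider the plants
$$a=1-s(\omega+2W),\qquad b_S=s(\beta_S+2W),\qquad\delta=(1,0,2s).\tag{12}$$

**Theorem 2.** *There are absolute constants $c_0>0$ and $n_*$ with the following property. Let $M\ge3$, $\mu\ge n\ge n_*$, $\delta^w=1$, $\delta^y=c=R=0$ and $0<\delta^u\le1/500$. Suppose that a switching linear controller ensures*
$$\|y\|_{ss}\le J+\delta^u/4$$
*for all plants satisfying A1 and A4 and all disturbances satisfying (2). Then for some such plant and disturbance it makes at least $n^{c_0\log n/\log\log n}$ switchings.*

**Proof.** Take $s=\delta^u/2$ and the largest $d$ with $(q+1)n_0\le n$. Then $d\log d$ is of the order of $\log n$.

*The benchmark.* For the plant (12), take $\Phi_u=-\varphi_S$, $\Phi_y=(1-b_S\varphi_S)/a$, $\Psi=0$ and $z^\circ=0$. Then $\Theta\Phi=1$ and
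$$\Phi_y=1+s\,(\omega-\beta_S\varphi_S+2W-2W\varphi_S)/a .$$
By (11), $\|\Phi_y\|\le1+0.1s$ for large $d$. The design is admissible, and
$$J\le\frac{1+0.1s}{1-2s}\le1+2.2s.$$
Call $t$ a *hit* if $|y_t|\ge1+2.75s$. The hypothesis allows only finitely many hits on any trajectory of a plant (12).

*The adversary.* We choose the outputs directly. Put $\hat y=s(\omega+2W)y+2sWu$. The value $y_t$ is consistent with the plant $S$ exactly when
$$|y_t-\hat y_t-s(\beta_Su)_t|\le1+2sp_t^u.\tag{13}$$
Since $|(\beta_Su)_t|\le p_t^u$, a value with $|y_t-\hat y_t|\le1+sp_t^u$ is consistent with every $S$. Call such a value *safe*.

Whenever $p_t^u>3$, we choose a safe value of largest modulus, which is a hit. At all other times we repeat the following attempt. It is restarted after every hit and every switching.

First choose the safe value nearest to zero at each step. Since
$$|\hat y_t|\le3s\max_{1\le k\le n}|y_{t-k}|+6s,$$
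the output becomes zero after finitely many steps and stays zero. Wait until its last $n$ values are zero. Any subsequent outputs of modulus at most $0.99$ are then safe, because $|\hat y_t|\le9s$. Let $(K,f)$ be the current law.

*Case 1: $\|K\|>4$, possibly infinite.* Choose $k_0$ with $\sum_{k\le k_0}|K_k|>4$. Over the next $k_0+1$ steps, ending at a time $T$, set $y_{T-k}=\pm0.99\operatorname{sgn}K_k$. Choose the common sign to agree with the contribution to $u_T$ of $f_T$ and the earlier outputs. Then $|u_T|>3$, and a hit follows. All values used are safe.

*Case 2: $\|K\|\le4$.* Put $K_k=0$ for $k<0$. For $g\in G$ define
$$\nu(g)=\frac14\sum_j\Big(|K_{2\iota(j)}|+\tfrac12|K_{2\iota(j)-1}|+\tfrac12|K_{2\iota(j)+1}|\Big),$$
where $j$ runs over the integer points of $(-q,q^2)^m$ with residue $g$. This measure has mass at most $1$. Take $\Omega'$ from Lemma 4 and *exclude* the exceptional matrices. The set $\Omega'$ and the excluded matrices remain the same throughout the phase.

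Keep $y=0$ until the contribution of $f$ and the earlier outputs to all future inputs is within $0.01$ of a constant. This is possible because $K_k\to0$ and $f$ converges. Then, for a time $T$ that is $n$ steps later, choose the outputs $y_{T-k}$, $1\le k\le n$, as follows:

- $y_{T-k}=0.99$ if $k$ is in the support of $W$;
- $y_{T-k}=0.99\operatorname{sgn}\omega_k$ if $k\in2\iota(\bar\Omega')+\{1,2\}$;
- $y_{T-k}=0$ otherwise.

This gives $((\omega+2W)y)_T\ge0.99\cdot2.99>2.96$.

For a matrix $S$ that is not excluded, $(\beta_Su)_T$ consists of three parts.

- The nearly constant part of $u$ contributes at most $0.01$ in modulus, since $\beta_S(1)=0$.
- The first block of outputs contributes at most $4q^{-d}$. Indeed, $(1-\lambda)/2$ maps this block to a sequence of $\ell_1$ norm at most $1$, and the coefficients of $U_{\bar A_S}$ are at most $q^{-d}$.
- In the contribution of the second block, a pair $\alpha\in\bar A_S$, $j\in\bar\Omega'$ involves the delay $2\iota(j-\alpha)$ with weight $q^{-d}$, and the two adjacent delays with weight $q^{-d}/2$. The total is at most $4q^{-d}\sum_{\alpha\in A_S}\nu(\Omega'-\alpha)\le0.12$.

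Hence $|(\beta_Su)_T|\le0.14$. Since $|(Wu)_T|\le p_T^u\le3$, the value $y_T=1+2.75s$ satisfies (13). We choose it and obtain a hit.

*Counting.* Each phase excludes at most $q^{2d}$ matrices. Suppose that every trajectory of the plants (12) has fewer than $N_0=q^{d(d-5)/2}$ phases. If our construction reached the start of phase $N_0$, some matrix would still be consistent with all the data, which is a contradiction.

The construction therefore has a last phase, and some matrix is never excluded. The last phase contains infinitely many hits, which contradicts the hypothesis. Hence some trajectory has at least $N_0$ phases. Finally, $\log N_0$ is of the order of $d^2\log d$, that is, of $\log^2n/\log\log n$. ∎

**Remark 2.** The plants (12) are stable, and only $b_S$ is unknown. The bound concerns information, so a better estimator or optimization method cannot remove it. It is not proved for controllers outside Definition 1.

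## 6. POLYNOMIAL COMPLEXITY UNDER SMALL GAINS

In this section $R=c=0$ and
$$\delta^y+\delta^u\le10^{-5}M^{-7}\varepsilon.\tag{14}$$
Put $\kappa=M^2+1$, $\tau=\varepsilon/(20\kappa)$ and $\eta=\tau/(600\kappa^2)$. Then $M(\delta^y+\delta^u)\le\eta$. Take $L$ from Lemma 2 and put $l=L+n$.

### 6.1. Estimation of the Closed-Loop Projection

We estimate the $2\times2$ matrix $P=\Phi\Theta$, which is the parallel projection of gap metric theory [17]. The bilinear condition $\Theta\Phi=1$ becomes the linear condition $\operatorname{tr}P=1$. The remaining condition $\det P=0$ is enforced by experiments. Excitation in response to an unusable estimate is a classical idea; see [18].

The estimates have degree at most $l$ and the form
$$P=\begin{pmatrix}1+\lambda f_1&\lambda f_2\\f_3&-\lambda f_1\end{pmatrix},\qquad\|(f_1,f_2,f_3)\|_1\le M^2 .$$
Thus $\|P\|,\|I-P\|\le\kappa$, and $(Pz)_t$ does not involve $u_t$. The determinant $\Delta=\det P$ satisfies
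$$\Delta(0)=0,\qquad\|\Delta\|\le\kappa^2,\qquad(I-P)P=\Delta I .$$
We use the standard correction of an approximate idempotent, in formal power series:
$$h=\tfrac12\big((1-4\Delta)^{-1/2}-1\big),\qquad E=(1+2h)P-hI.\tag{15}$$
Since $(2P-I)^2=(1-4\Delta)I$, we have $E^2=E$. Also $\operatorname{tr}E=1$ and $E_{11}(0)=1$. If $\|\Delta\|_\rho\le1/8$, the binomial series gives $\|h\|_\rho\le2\|\Delta\|_\rho$.

**Lemma 5.** *Let $\|\Delta\|\le\tau$. With a number of arithmetic operations polynomial in $l$ and $\kappa/\tau$, one can compute a polynomial column $\hat\Phi$ such that $\|E-\hat\Phi\Theta'\|\le\tau$ for some row $\Theta'$ of $\ell_1$ series.*

**Proof.** Let $\sigma=1+1/(4l)$. Then $\|\Delta\|_\sigma\le2\tau\le1/8$. The matrices $E_\sigma=E(\sigma\lambda)$ and $Q=I-E_\sigma$ have Euclidean operator norm at most $B=6\kappa$ on the unit circle.

We use the wandering vector construction from Beurling's theorem. Let $V$ be the range of the idempotent $E_\sigma$ in the Hardy space $H^2$ of columns. Let $\phi$ be the orthogonal projection of the constant $e_1$ onto $V$. Then $\phi\perp\lambda V$. Hence $\phi^*\phi$ equals the constant $\|\phi\|_2^2$ on the circle, and the row $\psi=\phi^*E_\sigma/\|\phi\|_2^2$ is analytic.

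Since $\langle\phi,E_\sigma e_1\rangle=E_{11}(0)=1$, we have $\|\phi\|_2\ge1/B$, and so $\|\psi\|_2\le B^2$. The matrix $E_\sigma$ has rank one on the circle, so $E_\sigma=\phi\psi$.

Put $\Theta'=\psi(\lambda/\sigma)$. By the Cauchy–Schwarz inequality, $\|f(\lambda/\sigma)\|\le\sqrt{5l}\,\|f\|_2$ for every scalar series $f$. It therefore suffices to approximate $\phi$ in $H^2$ within $\tau/(10lB^2)$ and then substitute $\lambda/\sigma$.

The operator $Q$ has kernel $V$. For $x\perp V$ we have $\|Qx\|_2\ge\|x\|_2$, because $x-Qx\in V$. Thus $(I-Q^*Q/B^2)^ke_1$ is within $(1-B^{-2})^k$ of $\phi$.

Truncate the series for $h$ after $\Delta^j$. This preserves the bound $B$ and changes $Q$ by $O(\kappa2^{-j})$. It therefore changes the $k$th iterate by $O(k2^{-j})$. The iterate is now a polynomial of degree at most $k(2j+1)l$. It suffices to take $k=O(\kappa^2\log(\kappa l/\tau))$ and $j=O(\log(\kappa l/\tau))$. ∎

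### 6.2. The Adaptive Controller

Let $p_t$ be the maximum of $|y_t|$ and of $|z_k|$ over $t-l-\mu\le k<t$. The controller keeps a level $w$, initially $\eta$. It estimates the coefficients of $(f_1,f_2,f_3)$ as in Lemma 3, with $B=M^2$ and $\gamma=\eta$. At every time after the start of a phase, it tests
$$|(Pz)_{t,1}|\le w+3\eta p_t,\qquad|(Pz)_{t,2}|\le M+3\eta p_t.\tag{16}$$
A failure ends the phase before $u_t$ is chosen. The estimate is then updated by the regressor of the failed row, multiplied by the sign of that row's value and divided by $p_t$. After $D$ updates at one level, $w$ is increased by $\eta$ and the estimator is reset.

To describe a phase, shift its start to time $0$. Let $\tilde z$ be $z$ with its values at negative times replaced by zero, and put $Z=p_0+1$.

**Regulation.** If $\|\Delta\|\le\tau$, apply $\hat\Phi_y\tilde u=\hat\Phi_u\tilde y$ with $\hat\Phi$ from Lemma 5. Here $\hat\Phi_y(0)\ne0$ because $E_{11}(0)=1$.

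**Probing.** If $\|\Delta\|>\tau$, find by bisection $\rho\in(0,1)$ with $\tau/2\le\|\Delta\|_\rho\le\tau$. Let $T\le2l$ be the least integer with $\sum_{k\le T}|\Delta_k|\rho^k\ge\tau/4$. The sum over $k\ge T$ is then also at least $\tau/4$, so
$$\rho^{-T}\le4\kappa^2/\tau.\tag{17}$$
The trace of $\Delta(I-E)$ is $\Delta$. Hence one of its diagonal entries, say the $i$th entry $e$, satisfies $\sum_{k\le T}|e_k|\rho^k\ge\tau/8$.

Put $A=Z/\eta$. Let the $i$th component of $\zeta_t$ be $A\rho^{-t}\operatorname{sgn}e_{T-t}$ for $0\le t\le T$, and let all other values of $\zeta$ be zero. Apply the law
$$E_{11}(\tilde u-\zeta^u)=E_{21}(\tilde y-\zeta^y),\qquad\zeta=(\zeta^y,\zeta^u)^{\mathrm T}.$$

**Theorem 3.** *Assume A1–A4, (2), $R=c=0$ and (14). This switching linear controller makes at most $C\log n$ switchings and ensures*
$$\|y\|_{ss}\le J+\varepsilon,\qquad\sup_t|z_t|\le n^C .$$
*The number of arithmetic operations per time step is polynomial in $n$, $\mu$ and $M/\varepsilon$.*

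**Proof.** *The number of phases.* Choose an admissible design with $F_0\le J+\eta$, and put
$$P^*=\Phi^L\Theta+\operatorname{diag}(0,\,1-\Theta\Phi^L).$$
This matrix has the required form. Since $\Theta z=v$, Lemma 2 and (14) give
$$|(P^*z)_{t,1}|\le\|\Phi_y\|\delta^w+2\eta p_t,\qquad|(P^*z)_{t,2}|\le M+2\eta p_t .$$
Once $w\ge\|\Phi_y\|\delta^w$, every update is correct, and by Lemma 3 the level is never raised again. Thus there are at most $C\log n$ phases, and always $w\le\min(J+2\eta,\kappa)$.

*A common estimate.* Put $\rho=1$ in a regulation phase. Suppose that (16) holds at times $1,\dots,t$ of a phase, where $t\ge0$. Put
$$X=\max_{0\le k\le t}\rho^k|z_k|,\qquad\Pi=\max_{0\le k\le t}\rho^k|(P\tilde z)_k| .$$
We have $|(P\tilde z)_0|\le\kappa p_0$, $|(Pz-P\tilde z)_k|\le\kappa p_0$ and $\rho^kp_k\le p_0+X$. Hence
$$\Pi\le2\kappa Z+3\eta X.\tag{18}$$

*A probing phase ends by time $T$.* Under the probing law, $\tilde z-\zeta$ is a multiple of the first column of $E$, so it is fixed by $E$. By (15),
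$$(1+h)\tilde z=(1+2h)P\tilde z+(I-E)\zeta.\tag{19}$$
Here $\|h\|_\rho\le0.1$ and $\|I-E\|_\rho\le2\kappa$. Thus $0.9X\le1.2\Pi+2\kappa A$. Together with (18), this gives
$$X\le5\kappa A,\qquad\Pi\le17\kappa\eta A.\tag{20}$$
Multiply (19) by $\Delta$ and use $\Delta I=(I-P)P$ to get
$$\Delta(I-E)\zeta=\big[(1+h)(I-P)-\Delta(1+2h)I\big]P\tilde z .$$
Suppose that (16) held through time $T$. At that time the $i$th component of the left side, multiplied by $\rho^T$, is at least $A\tau/8=75\kappa^2\eta A$. On the right side the same quantity is at most $2\kappa\Pi\le34\kappa^2\eta A$. This is a contradiction.

Consequently, only the coefficients of $E$ up to order $T$ are needed. By (17) and (20), $|z_k|\le CZ$ throughout the phase.

*A regulation phase.* Here $\tilde z$ is a multiple of $\hat\Phi$, so $\hat\Phi\Theta'\tilde z=(\Theta'\hat\Phi)\tilde z$. Taking traces in Lemma 5 gives $\|1-\Theta'\hat\Phi\|\le2\tau$. Therefore
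$$\tilde z=(1+2h)P\tilde z+\Gamma\tilde z,\qquad\Gamma=(1-\Theta'\hat\Phi-h)I+\hat\Phi\Theta'-E,\qquad\|\Gamma\|\le5\tau.\tag{21}$$
Together with (18), this gives $X\le4\kappa Z$.

*The transient and the limit.* By (1) and (2), the output that ends a phase is also at most $CZ$ in modulus. Thus $Z$ grows by a factor of at most $C$ per phase. With at most $C\log n$ phases, this proves $\sup_t|z_t|\le n^C$.

The last phase must be a regulation phase. Passing to upper limits in (16) and (21) gives $\|z\|_{ss}\le2\kappa$. The first row of (21) then yields
$$\|y\|_{ss}\le(1+4\tau)(w+6\kappa\eta)+10\kappa\tau\le J+16\kappa\tau\le J+\varepsilon .$$
The operation count follows from Lemma 5 and from $T\le2l$. ∎

## 7. CONCLUSIONS

With a fixed bound $M$ and a fixed accuracy, the known-parameter optimum of the $\ell_1$ theory can be attained on unknown, possibly nonminimum-phase plants with quasi-polynomial complexity. For deterministic switching linear controllers and sufficiently fine accuracy, this is optimal up to a factor $\log\log n$ in the exponent.

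For regulation without bias, the ratio of the accuracy to the perturbation gain separates two regimes. When the ratio is a sufficiently large constant, $O(\log n)$ switchings suffice. When it equals $1/4$, superpolynomially many may be needed.

The exponents in the upper bounds are large, and we do not claim that the controllers are practical as they stand. It remains open whether a controller outside the switching linear class can attain every fixed accuracy with polynomial complexity.
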